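\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{lemma}[theorem]{\indent Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{\indent Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The sharp source weight for insensitizing controls of fourth order semi-linear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
You and Li obtained insensitizing controls for a fourth order parabolic equation, with Navier boundary conditions and zero nominal initial datum, when the source is square integrable against $e^{M/\sqrt t}$. We determine how far this weight can be relaxed. Suppose that the control and observation sets intersect, the lower order coefficients are bounded, and the nonlinearity $F(y,\nabla y,\nabla^2y)$ is $C^1$, globally Lipschitz and zero at the origin. Then the weight $e^{M/t^{1/3}}$ suffices for large $M$. Conversely, given a ball of radius $R$ which is observed but not controlled, we construct one smooth source which satisfies this condition with $M=m_nR^{4/3}$, $m_n>0$, and has no insensitizing control for any equation of the class. Finally, suppose that there are no lower order or nonlinear terms, and that the uncontrolled part of the closed observation set is an interior closed ball of radius $R$. Then the weight suffices if and only if $M>6\big((\sqrt2-1)R/4\big)^{4/3}$.
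\end{abstract}

\section{Introduction}
Let $D\subset\R^n$ $(n\ge2)$ be a bounded connected open set with smooth boundary, and let $T>0$. We fix a control set $\omega$ and an observation set $\cO$, both nonempty open subsets of $D$, and write $Q=D\times(0,T)$, $\Sigma=\partial D\times(0,T)$, $Q_\omega=\omega\times(0,T)$. Put $Jy=(y,\nabla y,\nabla^2y)\in\R^N$, where $N=1+n+n^2$, and let $J^*$ be the formal adjoint of $J$.

We study the equation
\begin{equation}\label{state}
\begin{cases}
y_t+\Delta^2y+a\cdot Jy=F(Jy)+v\chi_\omega+f&\text{in }Q,\\
y=\Delta y=0&\text{on }\Sigma,\\
y(0)=\epsilon\hat y_0&\text{in }D.
\end{cases}
\end{equation}
Here $f\in L^2(Q)$ is a given source, $v\in L^2(Q_\omega)$ is the control, and $\epsilon\hat y_0\in L^2(D)$ is an unknown perturbation of the initial datum $0$. Unless otherwise stated, we assume that
\begin{equation}\label{H}
a\in L^\infty(Q;\R^N),\qquad F\in C^1(\R^N),\qquad \nabla F\in L^\infty(\R^N;\R^N),\qquad F(0)=0.
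\end{equation}
The control $v$ is called insensitizing if the sentinel $\Phi(y)=\frac12\int_0^T\int_{\cO}|y|^2\,dxdt$ satisfies
\begin{equation}\label{ins}
\partial_\epsilon\Phi(y)|_{\epsilon=0}=0,\qquad\forall\,\hat y_0\in L^2(D).
\end{equation}

This notion is due to Lions \cite{Li}. For the semilinear heat equation, approximate insensitizing controls were found by Bodart and Fabre \cite{BF}. Exact ones were found by de Teresa \cite{dT}, for sources which decay exponentially as $t\to0$; see also \cite{BGP} for superlinear terms. The negative results in \cite{dT,dTZ} concern nonzero initial data, and those in \cite{ELP} concern perturbations of the domain. The decay of the source enters the existence proofs through a Carleman weight. We know of no earlier result, even for the heat equation, which identifies the rate of decay that is actually needed.

As in \cite{BF,YL}, condition \eqref{ins} can be expressed through the cascade system
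\begin{equation}\label{cas}
\begin{cases}
y_t+\Delta^2y=b_1\cdot Jy+v\chi_\omega+f&\text{in }Q,\\
-q_t+\Delta^2q=J^*(b_2q)+\chi_{\cO}y&\text{in }Q,\\
y=\Delta y=0,\quad q=\Delta q=0&\text{on }\Sigma,\\
y(0)=0,\quad q(T)=0&\text{in }D,
\end{cases}
\end{equation}
with the bounded coefficients
\begin{equation}\label{coef}
b_1=b_1[y]=\int_0^1\nabla F(\sigma Jy)\,d\sigma-a,\qquad b_2=b_2[y]=\nabla F(Jy)-a.
\end{equation}
Namely, $v$ is insensitizing if and only if $q(0)=0$.

For fourth order equations in one space dimension, insensitizing controls were studied in \cite{Ga,BH}. In higher dimensions, global Carleman estimates were proved in \cite{GK,Ka,YL2}. Using such estimates with the time weight $(t(T-t))^{-1/2}$, You and Li \cite{YL} treated \eqref{state} when $\omega\cap\cO\ne\emptyset$ and
\begin{equation}\label{old}
\int_Qe^{M/\sqrt t}|f|^2\,dxdt<\infty\qquad\text{for a large }M.
\end{equation}
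They take $F\in W^{1,\infty}$. We ask for $F\in C^1$ so that \eqref{coef} is well defined, and Remark \ref{rF} shows that $F(0)=0$ cannot be omitted. The smaller exponent $1/3$ is familiar from estimates of the cost of null controls; see \cite{CG} in one dimension, \cite{EMZ} under analyticity assumptions, and the spectral inequality of \cite{LR}. These results do not cover bounded space-time coefficients when $n\ge2$, and they give no obstruction to insensitization.

Our purpose is to find the optimal form of \eqref{old}. Let $L^2_M$ be the space of sources with
\[
\|f\|_M^2=\int_Qe^{M/t^{1/3}}|f|^2\,dxdt<\infty,
\]
and let $B_R$ denote an open ball of radius $R$. Under \eqref{H}, we prove the following.
\begin{enumerate}[(a)]
\item If $B_R\subset\cO\setminus\omega$, an explicit smooth source in $L^2_{m_nR^{4/3}}$ has no insensitizing control. The constant $m_n>0$ depends only on $n$, and the same source works for all $a$ and $F$ (Theorem \ref{tlow} and Corollary \ref{cor}).
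\item If $\omega\cap\cO\ne\emptyset$ and $M$ is large, every $f\in L^2_M$ has an insensitizing control (Theorem \ref{tsemi}).
\item If $a=0$, $F=0$ and $\overline{\cO}\setminus\omega=\overline{B_R}\subset\cO$, then every $f\in L^2_M$ has an insensitizing control if and only if
\begin{equation}\label{MR}
M>M_R:=6\Big(\frac{(\sqrt2-1)R}{4}\Big)^{4/3}
\end{equation}
(Theorem \ref{texact}). For example, $\cO$ may be a ball and $\omega$ an arbitrarily thin shell around $\partial\cO$.
\end{enumerate}
Thus, whenever $\omega\cap\cO\neq\emptyset$ and $\cO\not\subset\overline\omega$, the critical exponent equals $1/3$ for each individual equation of the class.

The source in (a) is a sequence of short oscillating pulses. Since the coefficients are only measurable and may depend on the control, analyticity is not available. We isolate each pulse by a weight whose convexity in time allows it to have a maximum in space. Convex time weights come from the theory of backward uniqueness \cite{LP}. For (b), we factorize the operator after a Fourier transform in time, and we glue the resulting estimates by a fine partition of unity, in the manner of \cite[Chapter VIII]{Ho}. Part (c) borrows two ideas from the heat equation: fundamental solutions with a complex pole, and Cauchy's formula for reachable states \cite{FZ,DE,SW}. Sharp constants in weighted observability inequalities for a single heat equation were obtained in \cite{EZ}.

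Section 2 contains the Carleman estimates and a lemma on the fundamental solution. Section 3 deals with the linear system \eqref{cas}, and Section 4 with the semilinear equation.

\section{Preliminaries}
Let $V=H^2(D)\cap H^1_0(D)$, $V_4=\{u\in H^4(D):u=\Delta u=0\text{ on }\partial D\}$ and
\[
X=L^2(0,T;V)\cap H^1(0,T;V'),\qquad Y=L^2(0,T;V_4)\cap H^1(0,T;L^2(D)).
\]
For $b_1,b_2\in L^\infty(Q;\R^N)$, system \eqref{cas} has a unique solution $(y,q)\in Y\times X$. Its norm is at most $C\|v\chi_\omega+f\|_{L^2(Q)}$, where $C$ depends on the $b_i$ only through a bound for their norms. The problem for $q$ is understood in the variational sense, that is,
\begin{equation}\label{weak}
\int_0^T\langle\varphi_t+\Delta^2\varphi-b_2\cdot J\varphi,q\rangle\,dt+\int_Dq(0)\varphi(0)\,dx=\int_Q\chi_{\cO}y\varphi\,dxdt,\qquad\forall\,\varphi\in X,
\end{equation}
with $\langle\Delta^2\varphi,q\rangle=\int_D\Delta\varphi\Delta q\,dx$.

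We recall why \eqref{ins} means $q(0)=0$. The difference quotients in $\epsilon$ of the solution of \eqref{state} solve linear equations whose coefficients are uniformly bounded and tend to $b_2[y]$ in measure. They therefore converge in $L^2(Q)$ to the solution of $\varphi_t+\Delta^2\varphi=b_2[y]\cdot J\varphi$, $\varphi(0)=\hat y_0$. By \eqref{weak}, the derivative in \eqref{ins} equals $\int_Dq(0)\hat y_0\,dx$.

We will often use the identity
\begin{equation}\label{comm}
[\Delta^2,m]u=4\nabla m\cdot\nabla\Delta u+2\Delta m\Delta u+4\nabla^2m:\nabla^2u+4\nabla\Delta m\cdot\nabla u+u\Delta^2m.
\end{equation}
Our first aim is a global Carleman estimate with the time weight $(t(T-t))^{-1/3}$.

\begin{lemma}[\cite{FI}]\label{leta}
For every ball $\omega_0\subset\subset D$ there is $\eta\in C^4(\overline D)$ such that $\eta>0$ in $D$, $\eta=0$ on $\partial D$ and $\nabla\eta\ne0$ on $\overline D\setminus\omega_0$.
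\end{lemma}
For $\lambda\ge1$, we set $\alpha(x)=e^{\lambda\eta(x)}-e^{\lambda\|\eta\|_\infty}-1\le-1$.

\begin{lemma}\label{lell}
There are $\lambda,\tau_0,C\ge1$ such that
\[
\int_De^{2\tau\alpha}(\tau^3|u|^2+\tau|\nabla u|^2)\,dx\le C\int_De^{2\tau\alpha}|\Delta u+ku|^2\,dx
\]
for all $\tau\ge\tau_0$, all $k\in\mathbb C$ with $|\re k|\le|\im k|+\tau^2$, and all complex valued $u\in V$ vanishing in $\omega_0$.
\end{lemma}
\begin{proof}
Let $w=e^{\tau\alpha}u$. Then $e^{\tau\alpha}(\Delta+k)u=Sw+Aw$, where
\[
S=\Delta+\tau^2|\nabla\alpha|^2+\re k,\qquad A=-2\tau\nabla\alpha\cdot\nabla-\tau\Delta\alpha+i\im k.
\]
Integration by parts gives the usual identity, in which $k$ does not appear:
\begin{align*}
2\re(Sw,Aw)={}&\int_D\Big(4\tau\nabla^2\alpha(\nabla w,\nabla\bar w)+\big(4\tau^3\nabla^2\alpha(\nabla\alpha,\nabla\alpha)-\tau\Delta^2\alpha\big)|w|^2\Big)dx\\
&-2\tau\int_{\partial D}\partial_\nu\alpha\,|\partial_\nu w|^2.
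\end{align*}
The last term is nonnegative. Put $p=\tau\lambda e^{\lambda\eta}\ge\tau$ and
\[
W=\|Sw\|^2+\|Aw\|^2,\qquad I_0=\int_Dp^3|w|^2dx,\qquad I_1=\int_Dp|\nabla w|^2dx.
\]
We have $\tau\nabla\alpha=p\nabla\eta$ and $\tau\nabla^2\alpha=p(\lambda\nabla\eta\otimes\nabla\eta+\nabla^2\eta)$. Moreover, $\tau|\Delta^2\alpha|+|\Delta p|\le p^3$ for $\tau\ge\tau_0(\lambda)$. Hence, with $c,C>0$ independent of $\lambda$,
\begin{equation}\label{e1}
\|Sw+Aw\|^2\ge W+(c\lambda-C)I_0-CI_1.
\end{equation}
Computing $\re(Sw,pw)$ and $\im(Aw,pw)$, we find
\[
I_1\le\|Sw\|\|pw\|+CI_0+|\re k|\int_Dp|w|^2dx,\qquad|\im k|\int_Dp|w|^2dx\le\|Aw\|\|pw\|+C\sqrt{I_0I_1}.
\]
Since $\|pw\|^2\le I_0/\tau$, the assumption on $k$ yields $I_1\le C(W/\tau+I_0)$. We insert this in \eqref{e1}, and take first $\lambda$ and then $\tau_0$ large. This gives $I_0+I_1\le C\|Sw+Aw\|^2$, which implies the lemma.
\end{proof}

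From now on $\lambda$ is fixed, and we write
\[
E_\tau(u)=\tau^6|u|^2+\tau^4|\nabla u|^2+\tau^2|\nabla^2u|^2+\tau|\nabla\Delta u|^2.
\]
The additional term $\tau^3|\gamma||u|^2$ in the next lemma is what permits the exponent $1/3$.

\begin{lemma}\label{lfro}
Let $\tau\ge\tau_0$ and $\gamma\in[-\tau^4,\tau^4]$ be constants. If $u\in Y$ vanishes in $Q_{\omega_0}$ and for $t$ near $0$ and $T$, then
\[
\int_Qe^{2\tau\alpha+2\gamma t}\big(\tau^3|\gamma||u|^2+E_\tau(u)\big)dxdt\le C\int_Qe^{2\tau\alpha+2\gamma t}|u_t+\Delta^2u|^2dxdt,
\]
where $C$ is independent of $\tau$, $\gamma$ and $u$.
\end{lemma}
\begin{proof}
Let $U$ and $G$ be the Fourier transforms in time, at frequency $\sigma$, of $e^{\gamma t}u$ and $e^{\gamma t}(u_t+\Delta^2u)$. Then $(\Delta^2-k^2)U=G$ with $k^2=\gamma-i\sigma$. Since $(\re k)^2=(\im k)^2+\gamma$, Lemma \ref{lell} applies to $\pm k$. For almost every $\sigma$, the functions $U_\pm=(\Delta\pm k)U$ belong to $V$ and satisfy $(\Delta\mp k)U_\pm=G$. Thus, in the norm of $L^2(D,e^{2\tau\alpha}dx)$,
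\[
\tau^3\|U_\pm\|^2+\tau\|\nabla U_\pm\|^2\le C\|G\|^2.
\]
As $2\Delta U=U_++U_-$, $2kU=U_+-U_-$ and $|k|^2\ge|\gamma|$, it follows that
\[
\tau^3|\gamma|\|U\|^2+\tau^3\|\Delta U\|^2+\tau\|\nabla\Delta U\|^2\le C\|G\|^2.
\]
Lemma \ref{lell} with $k=0$ gives $\tau^6\|U\|^2+\tau^4\|\nabla U\|^2\le C\tau^3\|\Delta U\|^2$. Elliptic regularity for $e^{\tau\alpha}U$ gives $\|\nabla^2U\|\le C(\|\Delta U\|+\tau\|\nabla U\|+\tau^2\|U\|)$. We conclude by Plancherel's theorem.
\end{proof}

\begin{lemma}\label{lcar}
Let $\theta(t)=(t(T-t))^{-1/3}$ and $\tau(t)=s\theta(t)$. There are $s_0$ and $C$, depending on $D$, $\omega_0$ and $T$, such that for all $s\ge s_0$ and all $u\in Y$ vanishing in $Q_{\omega_0}$,
\[
\int_Qe^{2\tau\alpha}\big(s^4\theta^7|u|^2+E_\tau(u)\big)dxdt\le C\int_Qe^{2\tau\alpha}|u_t+\Delta^2u|^2dxdt.
\]
\end{lemma}
\begin{proof}
The constants below do not depend on $s\geq1$. We have $\theta\ge c$, $\theta'=\frac13(2t-T)\theta^4$ and $|\theta''|\le C\theta^7$. The function $r(t)=s\int_{T/2}^t\theta^{7/2}$ maps $(0,T)$ onto $\R$. For $j\in\mathbb Z$, let $t_j=r^{-1}(j)$, $\theta_j=\theta(t_j)$ and $\tau_j=s\theta_j$. Choose $\vartheta\in C_c^\infty(-1,1)$ with $\sum_{j}\vartheta(\cdot-j)=1$, so that $\vartheta=1$ near $0$, and put
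\[
\vartheta_{jl}(x,t)=\vartheta(r(t)-j)\,\vartheta(\theta_j^{1/2}\eta(x)-l),\qquad j,l\in\mathbb Z.
\]
These functions sum to $1$, and each point lies in at most four of their supports. The second factor is constant near $\partial D$, so $\vartheta_{jl}u\in Y$.

Since $|d\log\theta/dr|\le C$, on the support of $\vartheta_{jl}$ the function $\theta$ is comparable with $\theta_j$, and $|t-t_j|\le Cs^{-1}\theta_j^{-7/2}$. There we also have $|\alpha(x)-\alpha(x_{jl})|\le C\theta_j^{-1/2}$, where $x_{jl}$ is any fixed point in the support of the second factor. Put $\gamma_{jl}=s\theta'(t_j)\alpha(x_{jl})$. By Taylor's formula, on this support,
\[
|\tau(t)\alpha(x)-\tau_j\alpha(x)-\gamma_{jl}(t-t_j)|\le Cs\theta_j^7|t-t_j|^2+Cs\theta_j^4|t-t_j|\theta_j^{-1/2}\le C.
\]
For large $s$, we have $\tau_j\ge\tau_0$ and $|\gamma_{jl}|\le Cs\theta_j^4\le\tau_j^4$. Moreover,
\[
\tau_j^3|\gamma_{jl}|+\tau_j^6\ge cs^4\theta_j^7.
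\]
Indeed, the first term gives this bound if $|t_j-T/2|\ge T/4$. Otherwise $\theta_j\le C$, and the second term gives it.

We apply Lemma \ref{lfro} to $\vartheta_{jl}u$ with the parameters $\tau_j,\gamma_{jl}$, and sum. Denoting by $I$ the left hand side of the desired inequality, we get
\[
I\le C\sum_{j,l}\int_Qe^{2\tau\alpha}|(\partial_t+\Delta^2)(\vartheta_{jl}u)|^2dxdt.
\]
Now $|\partial_t\vartheta_{jl}|\le Cs\theta^{7/2}$ and $|\nabla^i\vartheta_{jl}|\le C\theta^{i/2}$ for $i\le4$. By \eqref{comm},
\[
\big|[\partial_t+\Delta^2,\vartheta_{jl}]u\big|^2\le C\big(s^2\theta^7|u|^2+s^{-1}E_\tau(u)\big).
\]
The commutators therefore contribute at most $CI/s$. Since $\alpha\le-1$, $I$ is finite, and this term is absorbed for large $s$.
\end{proof}

The counterexample requires a different weight. Fix $\beta\in C^\infty(\R^n;[-1,0])$ with $\beta=0$ for $|x|\le\frac12$ and $\beta=-1$ for $|x|\ge\frac34$. For $0<\kappa\le\frac18$ and $\mu\ge1$, put $I_\mu=(0,\mu^{-3})$, $t_\mu=\kappa\mu^{-3}$ and
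\[
h(t)=-\mu^4(t-t_\mu)+\tfrac14\mu^7(t-t_\mu)^2,\qquad\Psi(x,t)=h(t)+4\kappa\mu\beta(x),\qquad\Lambda=\mu^2-\Delta.
\]
On $I_\mu$ we have $\frac12\mu^4\le-h'\le\frac32\mu^4$ and $h''=\frac12\mu^7$.

\begin{lemma}\label{lloc}
There are $\kappa\in(0,\frac18]$, $\mu_0$ and $C$, depending only on $n$, with the following property. If $\mu\ge\mu_0$ and $u\in L^2(I_\mu;H^2(\R^n))\cap H^1(I_\mu;H^{-2}(\R^n))$ vanishes at both ends of $I_\mu$, then, in the norm of $L^2(\R^n\times I_\mu)$,
\begin{align}
\|\Lambda(e^\Psi u)\|&\le C\|\Lambda^{-1}(e^\Psi(u_t+\Delta^2u))\|,\label{fw}\\
\|\Lambda(e^\Psi u)\|&\le C\mu^{1/2}\|\Lambda^{-1}(e^\Psi(-u_t+\Delta^2u))\|.\label{bw}
\end{align}
\end{lemma}
\begin{proof}
We say that an operator has type $m$ if it is a finite sum of terms $(4\kappa\mu)^jg(x)\partial_x^\gamma$, where $j\ge1$, $j+|\gamma|\le m$, and $g\in C_c^\infty(\R^n)$ is independent of $\kappa$ and $\mu$. For such an operator $Z$, and integers $i,i'\ge0$ with $2i+2i'\ge m-1$, integration by parts gives
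\begin{equation}\label{type}
|(Zw,w')|\le C\kappa\mu^{m-2i-2i'}\|\Lambda^iw\|\,\|\Lambda^{i'}w'\|.
\end{equation}
Let $S$ and $A$ be the symmetric and antisymmetric parts of $L=e^{4\kappa\mu\beta}\Delta^2e^{-4\kappa\mu\beta}$. Then $S-\Delta^2$ and $A$ have type $4$, $[S,A]$ has type $7$, and $[\Lambda,L]$ has type $5$.

Let $w=e^\Psi u$. Then $e^\Psi(u_t+\Delta^2u)=w_t-h'w+Lw$, and
\[
\langle w_t-h'w+Lw,w\rangle\ge\tfrac12\mu^4\|w\|^2+\|\Delta w\|^2-C\kappa\|\Lambda w\|^2\ge(\tfrac14-C\kappa)\|\Lambda w\|^2.
\]
This proves \eqref{fw} for small $\kappa$.

Next, $e^\Psi(-u_t+\Delta^2u)=Pw$ with $P=(S+h')+(A-\partial_t)$. For $W\in C_c^\infty(\R^n\times I_\mu)$, expanding the square and using \eqref{type} gives
\begin{align*}
\|PW\|^2&\ge\|(S+h')W\|^2+(h''W,W)+([S,A]W,W)\\
&\ge\|(S+h')W\|^2+\tfrac12\mu^7\|W\|^2-C\kappa\mu^{-1}\|\Lambda^2W\|^2.
\end{align*}
Again by \eqref{type},
\[
\|\Lambda^2W\|\le C\big(\|(S+h')W\|+\mu^4\|W\|+\kappa\|\Lambda^2W\|\big).
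\]
Fixing $\kappa$ small, we obtain $\|\Lambda^2W\|\le C\mu^{1/2}\|PW\|$. By density, this holds for $W=\Lambda^{-1}w$. For this choice,
\[
PW=\Lambda^{-1}Pw+\Lambda^{-1}[\Lambda,L]W,
\]
and the last term has norm at most $C\mu^{-1}\|\Lambda^2W\|$ by \eqref{type}. It is absorbed for large $\mu$, and \eqref{bw} follows.
\end{proof}

The last lemma will give the exact constant. Let $\ell=\tan\frac\pi8=\sqrt2-1$. For $M,\mu>0$,
\begin{equation}\label{leg}
\min_{t>0}\big(Mt^{-1/3}+2t\mu^4\big)=2r_M\mu,\qquad r_M=4(M/6)^{3/4},
\end{equation}
and the minimum is attained at $t=(M/6)^{3/4}\mu^{-3}$. The constant in \eqref{MR} is determined by $r_{M_R}=\ell R$. We denote the fundamental solution by
\[
K(z,t)=(2\pi)^{-n}\int_{\R^n}e^{iz\cdot\xi-t|\xi|^4}d\xi,\qquad z\in\mathbb C^n,\ t>0.
\]

\begin{lemma}\label{lker}
Let $0<R<R_1$. For $0<\epsilon<R/2$, put $r=\ell(R-\epsilon)$ and $\psi_\epsilon(x,t)=\partial_tK(x+ire_1,t)$. The following statements hold, with constants independent of $\epsilon$.
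\begin{enumerate}[(i)]
\item The function $\psi_\epsilon$ and each of its derivatives are $O(e^{-c|x|})$ for $|x|\ge R_1$, $0<t<T+1$.
\item $\int_0^{T+1}\int_{|x|>R}|\psi_\epsilon|^2dxdt\le C\epsilon^{-(n+9)/2}$.
\item $\int_0^T\int_{\R^n}e^{-M_R/t^{1/3}}|\psi_\epsilon|^2dxdt\ge c\,\epsilon^{-(n+10)/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\sigma\in\R$, let $p=1+i\sigma$, $\mu=|p|^{1/4}\geq 1$ and $k_\pm=e^{\pm i\pi/4}p^{1/4}$. Then $|\arg k_\pm|<3\pi/8$ and $|\xi|^4+p=(|\xi|^2+k_+^2)(|\xi|^2+k_-^2)$. The Laplace transform of $K(x,\cdot)$ at $p$ is the kernel of $(\Delta^2+p)^{-1}$. For $\varrho=|x|>0$, it therefore equals
\[
G=\frac{g_{k_-}(\varrho)-g_{k_+}(\varrho)}{2ip^{1/2}},\qquad g_k(\varrho)=(2\pi)^{-n/2}(k/\varrho)^{n/2-1}\mathsf K_{n/2-1}(k\varrho).
\]
Here $g_k$ is the kernel of $(k^2-\Delta)^{-1}$. The modified Bessel function satisfies $|\mathsf K_{n/2-1}(w)|\le C|w|^{-1/2}e^{-\re w}$ for $\re w\ge0$ and $|w|\ge c$.

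On the connected set $\Gamma=\{z\in\mathbb C^n:|\im z|<\ell|\re z|\}$, the function $\varrho=(\sum_jz_j^2)^{1/2}$ is holomorphic, with $|\arg\varrho|<\pi/8$ and $|\varrho|\ge c|\re z|$. Hence $G$ extends to $\Gamma$, and for $|\re z|$ bounded below,
\begin{equation}\label{res}
|G(z,p)|\le C\mu^{(n-7)/2}e^{-\mu d(z)},\qquad d(z)=|\varrho|\sin\big(\tfrac\pi8-|\arg\varrho|\big)>0.
\end{equation}
The inversion formula $K(z,t)=\frac1{2\pi}\int_\R e^{pt}G(z,p)\,d\sigma$ holds for real $z\ne0$, and so on all of $\Gamma$ by analytic continuation. If $|x|\ge R_1$, then $d\ge c|x|$ in a complex ball of fixed radius about $x+ire_1$. Cauchy's estimates now give (i).

In (ii) it remains to integrate over $R<|x|<R_1$. For $z=x+ire_1$, we have
\[
1-\tan(2|\arg\varrho|)=1-\frac{2r|x_1|}{|x|^2-r^2}=\frac{(|x|-R+\epsilon)(|x|+\ell r)+2r(|x|-|x_1|)}{|x|^2-r^2}.
\]
Thus $d(z)\ge c(\epsilon+|x|-R+|x'|^2)$, where $x=(x_1,x')$, and
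\[
\int_{R<|x|<R_1}e^{-2\mu d(z)}dx\le C\mu^{-(n+1)/2}e^{-c\epsilon\mu}.
\]
By Plancherel's theorem in time and \eqref{res}, the integral to be estimated is at most
\[
C\int_\R\mu^{8+(n-7)-(n+1)/2}e^{-c\epsilon\mu}d\sigma\le C+C\int_1^\infty\mu^{(n+7)/2}e^{-c\epsilon\mu}d\mu\le C\epsilon^{-(n+9)/2}.
\]

For (iii), the spatial Fourier transform of $\psi_\epsilon$ is $-|\xi|^4e^{-r\xi_1-t|\xi|^4}$. Now let $\mu=|\xi|\ge\mu_1$, with $\mu_1$ large. The function in \eqref{leg} exceeds its minimum by at most $C$ on a subinterval of $(0,T)$ of length $\mu^{-7/2}$. The integral of $e^{-2r\xi_1}$ over the sphere $|\xi|=\mu$ is at least $c\mu^{(n-1)/2}e^{2r\mu}$. Hence the integral in (iii) is at least
\[
c\int_{\mu_1}^\infty\mu^{8-7/2+(n-1)/2}e^{-2\ell\epsilon\mu}d\mu\ge c\,\epsilon^{-(n+10)/2}.\qedhere
\]
\end{proof}

\section{The linear case}
In this section, $b_1,b_2\in L^\infty(Q;\R^N)$ are arbitrary and need not be equal. We call $f$ \emph{insensitizable} if, for some $v\in L^2(Q_\omega)$, the solution of \eqref{cas} satisfies $q(0)=0$. Such sources form a vector space. We begin with the counterexample.

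\begin{theorem}\label{tlow}
Let $m_n=\kappa^{4/3}$, with $\kappa$ from Lemma \ref{lloc}. For every ball $B_R$ there is $f\in C^\infty(\R^n\times\R)$, supported in $B_R\times[0,\infty)$, with the following properties.
\begin{enumerate}[(i)]
\item The function $f$ and each of its derivatives are $O\big(\exp(-\frac12m_nR^{4/3}t^{-1/3})\big)$ for $t>0$. In particular, $f\in L^2_{m_nR^{4/3}}$.
\item If $B_R\subset\cO\setminus\omega$, then $f$ is not insensitizable, whatever $T$, $b_1$ and $b_2$ are.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x_0$ be the center of the ball. The functions $y$, $R^{-4}q$ and $R^4f$, evaluated at $(x_0+Rx,R^4t)$, satisfy a system of the same form. We may therefore assume that $B_R$ is the unit ball $B_1$.

Fix nonzero functions $\zeta\in C_c^\infty(B_{1/2})$ and $g\in C_c^\infty(0,1)$ with $g\ge0$. Let $\mu_k=k!$ and
\begin{equation}\label{src}
f=\sum_{k\ge1}f_k,\qquad f_k(x,t)=e^{-\kappa\mu_k}\zeta(x)\cos(\mu_kx_1)\,g\big(\mu_k^4(t-t_{\mu_k})\big).
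\end{equation}
On the support of $f_k$ we have $t\ge\kappa\mu_k^{-3}$, that is, $m_nt^{-1/3}\le\kappa\mu_k$. Since $\sum_k\mu_k^je^{-\kappa\mu_k/2}<\infty$ for every $j$, the function $f$ is smooth and satisfies (i).

Suppose that $q(0)=0$ for some control. Let $\mu=\mu_k$ with $k$ large. We work in $\R^n\times I_\mu$, with the notation of Lemma \ref{lloc}. Constants may depend on $y$, $q$, $b_1$ and $b_2$, but not on $k$. Since $|\nabla^j\Psi|\le C\mu$ for $j=1,2$, we have
\begin{equation}\label{triv}
\|e^\Psi Ju\|\le C\|\Lambda(e^\Psi u)\|,\qquad\|\Lambda^{-1}(e^\Psi\partial_x^\gamma u)\|\le C\|e^\Psi u\|\quad(|\gamma|\le2),\qquad\|\Lambda^{-1}\|\le\mu^{-2}.
\end{equation}

\emph{Step 1. Localization.} Let $\vartheta=\vartheta_1(x)\vartheta_2(\mu^3t)$. Here $\vartheta_1\in C_c^\infty(B_1)$ equals $1$ on $B_{3/4}$, and $\vartheta_2$ is smooth, equals $1$ on $[0,\frac12]$ and vanishes near $1$. We have $h\le h(0)\le2\kappa\mu$ on $I_\mu$, and $h\le-\frac9{32}\mu\le-2\kappa\mu$ for $t\ge\frac12\mu^{-3}$. Therefore $\Psi\le2\kappa\mu$ everywhere, and $\Psi\le-2\kappa\mu$ on the supports of the derivatives of $\vartheta$.

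For $j<k$, the pulse $f_j$ vanishes on $I_\mu$, because $t_{\mu_j}\ge\kappa k^3\mu^{-3}>\mu^{-3}$. The pulses with $j>k$ have sum $O(e^{-(k+1)\kappa\mu})$. Finally, $\vartheta f_k=f_k$. As $B_1\subset\cO\setminus\omega$, the functions $\tilde y=\vartheta y$ and $\tilde q=\vartheta q$ satisfy
\begin{equation}\label{locsys}
\tilde y_t+\Delta^2\tilde y=b_1\cdot J\tilde y+f_k+r_1,\qquad-\tilde q_t+\Delta^2\tilde q=J^*(b_2\tilde q)+\tilde y+r_2,
\end{equation}
and both vanish at the two ends of $I_\mu$. The remainders consist of $\vartheta\sum_{j>k}f_j$ and of commutators with $\vartheta$. Since $y,q\in L^2(0,T;H^2(D))$, each commutator is a sum of terms $\partial_x^\gamma G$, where $|\gamma|\le1$, $\|G\|\le C\mu^3$, and $G$ is supported in $\{\Psi\le-2\kappa\mu\}$. By \eqref{triv},
\begin{equation}\label{rem}
\|\Lambda^{-1}(e^\Psi r_1)\|+\|\Lambda^{-1}(e^\Psi r_2)\|\le C\mu^3e^{-2\kappa\mu}.
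\end{equation}

\emph{Step 2. Weighted bounds.} The weight $\Psi$ is bounded on the support of $f_k$, so $\|e^\Psi f_k\|\le C\mu^{-2}e^{-\kappa\mu}$. From \eqref{fw}, \eqref{triv} and \eqref{rem},
\[
\|\Lambda(e^\Psi\tilde y)\|\le C\mu^{-2}\|\Lambda(e^\Psi\tilde y)\|+C\mu^{-4}e^{-\kappa\mu}.
\]
For large $k$, this implies
\begin{equation}\label{yb}
\|e^\Psi J\tilde y\|\le C\mu^{-4}e^{-\kappa\mu},\qquad\|e^\Psi\tilde y\|\le C\mu^{-6}e^{-\kappa\mu}.
\end{equation}
In the same way, \eqref{bw} gives
\[
\|\Lambda(e^\Psi\tilde q)\|\le C\mu^{1/2}\big(\mu^{-2}\|\Lambda(e^\Psi\tilde q)\|+\mu^{-8}e^{-\kappa\mu}\big),
\]
and hence
\begin{equation}\label{qb}
\|e^\Psi\tilde q\|\le C\mu^{-19/2}e^{-\kappa\mu}.
\end{equation}

\emph{Step 3. A test function.} Let $\varphi=\zeta(x)\cos(\mu x_1)e^{-\mu^4(t-t_\mu)}$ and $\rho=\Delta^2\varphi-\mu^4\varphi$. Then
\[
\varphi_t+\Delta^2\varphi=\rho,\qquad-\varphi_t+\Delta^2\varphi=2\mu^4\varphi+\rho,\qquad|\rho|\le C\mu^3e^{-\mu^4(t-t_\mu)}.
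\]
On the support of $\zeta$ we have $e^{-\Psi}e^{-\mu^4(t-t_\mu)}=e^{-\mu^7(t-t_\mu)^2/4}$, whose norm in $L^2(\R)$ is $C\mu^{-7/4}$. Consequently,
\[
\|e^{-\Psi}\varphi\|\le C\mu^{-7/4},\qquad\|e^{-\Psi}\rho\|+\|e^{-\Psi}J\varphi\|+\|\Lambda(e^{-\Psi}\varphi)\|\le C\mu^{5/4}.
\]
We test the second equation in \eqref{locsys} with $\varphi$. By \eqref{rem} and \eqref{qb},
\[
|(\tilde y,\varphi)|=|(\tilde q,\rho-b_2\cdot J\varphi)-\langle r_2,\varphi\rangle|\le C\mu^{-33/4}e^{-\kappa\mu}.
\]
Testing the first equation with $\varphi$ and using \eqref{yb}, we then obtain
\[
|(f_k,\varphi)|=|2\mu^4(\tilde y,\varphi)+(\tilde y,\rho)-(b_1\cdot J\tilde y,\varphi)-\langle r_1,\varphi\rangle|\le C\mu^{-17/4}e^{-\kappa\mu}.
\]
On the other hand,
\[
(f_k,\varphi)=\mu^{-4}e^{-\kappa\mu}\int_{\R^n}\zeta^2\cos^2(\mu x_1)\,dx\int_0^1g(t)e^{-t}dt\ge c\mu^{-4}e^{-\kappa\mu}.
\]
The last two inequalities are incompatible for large $k$.
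\end{proof}

For the positive result, we consider the adjoint system, with the boundary conditions of \eqref{cas}:
\begin{equation}\label{adj}
\begin{cases}
\varphi_t+\Delta^2\varphi=b_2\cdot J\varphi\ \text{ in }Q,&\varphi(0)=\varphi_0,\\
-\psi_t+\Delta^2\psi=J^*(b_1\psi)+\chi_{\cO}\varphi\ \text{ in }Q,&\psi(T)=0.
\end{cases}
\end{equation}
The passage from Lemma \ref{lcar} to observability follows the scheme of \cite{dT,YL}.

\begin{theorem}\label{tobs}
Assume that $\omega\cap\cO\ne\emptyset$ and $\|b_1\|_\infty,\|b_2\|_\infty\le C_0$. There are $M,H>0$, depending only on $D,\omega,\cO,T$ and $C_0$, such that the solution of \eqref{adj} satisfies
\begin{equation}\label{obs}
\int_Qe^{-M/t^{1/3}}|\psi|^2dxdt\le H^2\int_{Q_\omega}|\psi|^2dxdt,\qquad\forall\,\varphi_0\in L^2(D).
\end{equation}
Every $f\in L^2_M$ is insensitizable by a control with $\|v\|_{L^2(Q_\omega)}\le H\|f\|_M$.
\end{theorem}
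\begin{proof}
By density, we may take $\varphi_0\in V$, so that $\varphi\in Y$. Choose balls $\omega_0\subset\subset\omega_1\subset\subset\omega\cap\cO$, and $\zeta_0\in C_c^\infty(\omega_1)$ equal to $1$ on $\omega_0$. We apply Lemma \ref{lcar} to $(1-\zeta_0)\varphi$. Since $|J\varphi|^2\le Cs^{-2}E_\tau(\varphi)$, we can fix $s$ so large that $\tau\ge1$ and, by \eqref{comm},
\begin{equation}\label{N1}
\mathcal N:=\int_Qe^{2\tau\alpha}E_\tau(\varphi)\,dxdt\le C\int_{Q_{\omega_1}}e^{2\tau\alpha}E_\tau(\varphi)\,dxdt.
\end{equation}
Let $\zeta\in C_c^\infty(\omega\cap\cO)$ equal $1$ on $\omega_1$. Consider $m=\tau^ie^{j\tau\alpha}\zeta^j$, where $(i,j)$ is $(-1,1)$ or $(10,2)$. Then $m\varphi\in Y$ vanishes at $t=0$ and $t=T$. The bound $|\tau'|\le C\tau^4$, identity \eqref{comm} and the equation for $\varphi$ give
\begin{equation}\label{N2}
|(\partial_t+\Delta^2)(m\varphi)|+|J(m\varphi)|\le C\tau^{i+1}e^{j\tau\alpha}E_\tau(\varphi)^{1/2}\chi_\omega.
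\end{equation}

First let $z=\tau^{-1}e^{\tau\alpha}\zeta\varphi$. As $z_t$ and $\Delta^2z$ are orthogonal in $L^2(Q)$, \eqref{N2} shows that $\|\Delta^2z\|_{L^2(Q)}^2\le C\mathcal N$. For $l\le3$ and $\delta>0$, we have $\tau^{9-2l}|\xi|^{2l}\le\delta|\xi|^8+C_\delta\tau^{12}$. Since $\varphi=\tau e^{-\tau\alpha}z$ in $Q_{\omega_1}$, \eqref{N1} and Plancherel's theorem yield
\[
\mathcal N\le C\sum_{l=0}^3\int_Q\tau^{9-2l}|\nabla^lz|^2dxdt\le C\delta\mathcal N+C_\delta\int_Q\tau^{12}|z|^2dxdt.
\]
Taking $\delta$ small, we get $\mathcal N\le C\int_Qm|\varphi|^2$ with $m=\tau^{10}e^{2\tau\alpha}\zeta^2$.

Next we test the equation for $\psi$ with $m\varphi$. Using \eqref{N2} and the boundedness of $\tau^{11}e^{\tau\alpha}$, we find
\[
\int_Qm|\varphi|^2dxdt=\int_Q\psi\,(\partial_t+\Delta^2-b_1\cdot J)(m\varphi)\,dxdt\le C\|\psi\|_{L^2(Q_\omega)}\mathcal N^{1/2}.
\]
Hence $\mathcal N\le C\|\psi\|^2_{L^2(Q_\omega)}$.

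Let $M=2s\|\alpha\|_\infty(2/T)^{1/3}$, so that $e^{-M/t^{1/3}}\le e^{2\tau\alpha}$ for $t\le T/2$. The energy estimates for \eqref{adj} are
\[
\|\varphi(t')\|_{L^2(D)}\le C\|\varphi(t)\|_{L^2(D)}\quad(t\le t'),\qquad\|\psi(t)\|_{L^2(D)}^2\le C\int_t^T\|\varphi(t')\|_{L^2(D)}^2dt'.
\]
The first bounds the norm of $\varphi$ on $(T/2,T)$ by its norm on $(T/4,T/2)$. Thus $\int_Qe^{-M/t^{1/3}}|\varphi|^2\le C\mathcal N$. Since $e^{-M/t^{1/3}}$ is increasing, the second estimate then gives \eqref{obs}.

Finally, let $f\in L^2_M$. By \eqref{obs}, the map $\psi|_{Q_\omega}\mapsto-\int_Qf\psi$ is a well defined linear form, of norm at most $H\|f\|_M$, on a subspace of $L^2(Q_\omega)$. Let $v$ represent it, with the same norm. By \eqref{weak} and its analogue for $\psi$,
\[
\int_Dq(0)\varphi_0\,dx=\int_Q\chi_{\cO}y\varphi\,dxdt=\int_Q(v\chi_\omega+f)\psi\,dxdt=0
\]
for all $\varphi_0$. Therefore $q(0)=0$.
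\end{proof}

In the absence of lower order terms, we can compute the threshold when the uncontrolled part of $\overline{\cO}$ is a ball.

\begin{theorem}\label{texact}
Assume that $b_1=b_2=0$ and $\overline{B_R}\subset\cO\setminus\omega$, and let $M_R$ be given by \eqref{MR}.
\begin{enumerate}[(i)]
\item The insensitizable sources in $L^2_{M_R}$ form a meagre subset of this space. In particular, for every $M\le M_R$, some $f\in L^2_M$ is not insensitizable.
\item If moreover $\overline{\cO}\setminus\omega=\overline{B_R}$ and $M>M_R$, then every $f\in L^2_M$ is insensitizable.
\end{enumerate}
\end{theorem}
\begin{proof}
We place the center of the ball at the origin, and take $R_1>R$ with $\overline{B_{R_1}}\subset\cO$.

(i) Let $\zeta\in C_c^\infty(\cO)$ equal $1$ on $B_{R_1}$. For $0<\delta<1$ and $\psi_\epsilon$ as in Lemma \ref{lker}, put $\psi(x,t)=\psi_\epsilon(x,t+\delta)$ and $\varphi=-2\psi_t$. Then $-\psi_t+\Delta^2\psi=\varphi$ and $\varphi_t+\Delta^2\varphi=0$. Consider the continuous linear maps
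\[
\Theta_{\epsilon,\delta}:L^2_{M_R}\to\mathbb C,\qquad\Theta_{\epsilon,\delta}(f)=\epsilon^{(n+9)/4}\int_Qf\zeta\psi\,dxdt.
\]
By Fatou's lemma and Lemma \ref{lker}(i),(iii), we have $\liminf_{\delta\to0}\|\Theta_{\epsilon,\delta}\|\ge c\epsilon^{-1/4}$ for small $\epsilon$. By the Banach--Steinhaus theorem, the set of $f$ with $\sup_{\epsilon,\delta}|\Theta_{\epsilon,\delta}(f)|<\infty$ is meagre.

Suppose now that $f$ is insensitizable by $v$. Testing the equations for $y$ and $q$ with $\zeta\psi$ and $\zeta\varphi$ respectively, we get
\[
\int_Q(f+v\chi_\omega)\zeta\psi\,dxdt=\int_Dy(T)\zeta\psi(T)\,dx+\int_Q\big(y[\Delta^2,\zeta]\psi+q[\Delta^2,\zeta]\varphi\big)dxdt.
\]
The right hand side is bounded uniformly in $\epsilon$ and $\delta$, by the definition of $K$ and Lemma \ref{lker}(i). The term containing $v$ is $O(\epsilon^{-(n+9)/4})$, by Lemma \ref{lker}(ii). Thus $f$ belongs to the meagre set above.

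(ii) Since $r_M>\ell R$, we may decrease $R_1$ and choose $L$ so that $R<R_1<L<r_M/\ell$. Extend $f$ by zero, and solve in $\R^n\times(0,T)$
\[
y^0_t+\Delta^2y^0=f,\qquad-q^0_t+\Delta^2q^0=y^0,\qquad y^0(0)=q^0(T)=0.
\]
Then $y^0\in L^2(0,T;H^4)\cap H^1(0,T;L^2)$ and $q^0\in L^2(0,T;H^8)\cap H^1(0,T;H^4)$. By Duhamel's formula and \eqref{leg},
\begin{equation}\label{dec}
|\widehat{q^0}(\xi,0)|\le T\int_0^Te^{-t|\xi|^4}|\hat f(\xi,t)|\,dt\le Ce^{-r_M|\xi|}\Big(\int_0^Te^{M/t^{1/3}}|\hat f(\xi,t)|^2dt\Big)^{1/2}.
\end{equation}

We first cancel $q^0(0)$ on $B_{R_1}$. Let $\mathcal C$ be the positively oriented boundary of the rhombus with vertices $\pm L$ and $\pm i\ell L$. Its unit tangent $\mathbf e$ takes the values $\pm e^{\pm i\pi/8}$, so $\mathbf e^4$ is purely imaginary. For $\mu\ge0$ and $u\in[-R_1,R_1]$, define
\[
P_\mu(u,t)=\frac1{2\pi}\int_{\mathcal C}\int_0^\infty\exp\big(i\mu w+i\rho\bar{\mathbf e}(u-w)+\rho^4\bar{\mathbf e}^4t\big)\,d\rho\,|dw|.
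\]
The number $\im(\bar{\mathbf e}(u-w))$ is the distance from $u$ to the line containing the side through $w$, and is bounded below by a positive constant. Hence $P_\mu$ is smooth, and $P_\mu$ and each of its derivatives are $O(e^{\ell L\mu})$. Moreover,
\[
\partial_tP_\mu=\partial_u^4P_\mu,\qquad P_\mu(u,0)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{i\mu w}}{w-u}\,dw=e^{i\mu u}.
\]
In view of \eqref{dec} and $\ell L<r_M$, the function
\[
p(x,t)=(2\pi)^{-n}\re\int_{\R^n}\widehat{q^0}(\xi,0)\,P_{|\xi|}\big(x\cdot\xi/|\xi|,t\big)\,d\xi
\]
is smooth on $\overline{B_{R_1}}\times[0,T]$. There it satisfies $-p_t+\Delta^2p=0$ and $p(0)=q^0(0)$.

Let $\zeta(x,t)$ be smooth, compactly supported in $B_{R_1}\times[0,T)$, and equal to $1$ on $B_R\times[0,T/2]$. Put
\[
q=\zeta(q^0-p),\qquad y_1=-q_t+\Delta^2q=\zeta y^0+([\Delta^2,\zeta]-\zeta_t)(q^0-p).
\]
Then $q(0)=q(T)=0$, $y_1\in Y$ and $y_1(0)=0$. The set $\omega\cup\overline{B_R}=\omega\cup\cO$ is open and contains $\overline{\cO}$, so there is $\zeta_1\in C_c^\infty(\omega\cup\overline{B_R})$ equal to $1$ on $\cO$. Let $\bar y\in Y$ solve $\bar y_t+\Delta^2\bar y=f$, $\bar y(0)=0$, and set
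\[
y=y_1+(1-\zeta_1)\bar y,\qquad g=y_t+\Delta^2y-f\in L^2(Q).
\]
Since $\chi_{\cO}y=y_1$, the source $f+g$ is insensitizable, with zero control.

The function $g$ vanishes on $B_R\times(0,T/2)$ and for $x$ outside the support of $\zeta_1$. Hence $(1-\chi_\omega)g$ vanishes for $t<T/2$. As $\emptyset\neq\cO\setminus\overline{B_R}\subset\omega$, it is insensitizable by Theorem \ref{tobs}. The source $\chi_\omega g$ is insensitizable by $v=-g$. By linearity, $f$ is insensitizable.
\end{proof}

\section{The semi-linear case}
We now return to equation \eqref{state}.

\begin{theorem}\label{tsemi}
Assume \eqref{H} and $\omega\cap\cO\ne\emptyset$. There are $M,H>0$, depending only on $D,\omega,\cO,T$ and $\|a\|_\infty+\|\nabla F\|_\infty$, such that for every $f\in L^2_M$ problem \eqref{state} has an insensitizing control with $\|v\|_{L^2(Q_\omega)}\le H\|f\|_M$.
\end{theorem}
\begin{proof}
For $z\in Z=L^2(0,T;V)$, the coefficients $b_1[z]$ and $b_2[z]$ in \eqref{coef} are bounded by $C_0=\|a\|_\infty+\|\nabla F\|_\infty$. Let $M$ and $H$ be given by Theorem \ref{tobs}. Denote by $\mathcal G(z)$ the set of all $y$ such that, for some $v$ with $\|v\|_{L^2(Q_\omega)}\le H\|f\|_M$, the solution $(y,q)$ of \eqref{cas} with these coefficients satisfies $q(0)=0$. This set is convex, and it is nonempty by Theorem \ref{tobs}. It lies in a closed ball $\mathcal B$ of $Y$ which does not depend on $z$. By the Aubin--Lions lemma, $\mathcal B$ is compact in $Z$.

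We check that the graph of $\mathcal G$ is closed. Let $z_k\to z$ and $y_k\to y$ in $Z$, with $y_k\in\mathcal G(z_k)$, and let $v_k,q_k$ correspond to $y_k$. Along a subsequence, $v_k\rightharpoonup v$ in $L^2(Q_\omega)$, $(y_k,q_k)\rightharpoonup(y,q)$ in $Y\times X$, $q_k\to q$ in $L^2(Q)$, and $Jz_k\to Jz$ almost everywhere. Since $\nabla F$ is continuous and bounded,
\[
b_1[z_k]\cdot Jy_k\to b_1[z]\cdot Jy,\qquad b_2[z_k]q_k\to b_2[z]q\qquad\text{in }L^2(Q).
\]
The equations, the conditions at $t=0,T$ and the bound on $v$ pass to the limit. Thus $y\in\mathcal G(z)$.

Kakutani's fixed point theorem in Banach spaces, applied on the compact convex set $\mathcal B\subset Z$, gives $y\in\mathcal G(y)$. As $F(0)=0$, we have $b_1[y]\cdot Jy=F(Jy)-a\cdot Jy$. Hence $y$ solves \eqref{state} with $\epsilon=0$, and the corresponding control is insensitizing.
\end{proof}

\begin{corollary}\label{cor}
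Assume \eqref{H}.
\begin{enumerate}[(i)]
\item If $B_R\subset\cO\setminus\omega$ and $f$ is a nonzero multiple of the source in Theorem \ref{tlow}, then problem \eqref{state} has no insensitizing control.
\item Let $\omega\cap\cO\ne\emptyset$, $\cO\not\subset\overline\omega$ and $\gamma,M>0$. Consider the assertion that \eqref{state} has an insensitizing control whenever $\int_Qe^{M/t^\gamma}|f|^2dxdt<\infty$. It is true for all $M$ if $\gamma>1/3$, and false for all $M$ if $\gamma<1/3$. If $\gamma=1/3$, there is $M_*\in(0,\infty)$ such that it is true for $M>M_*$ and false for $M<M_*$. Moreover, $M_*\ge m_nR^{4/3}$ for every ball $B_R\subset\cO\setminus\omega$.
\end{enumerate}
\end{corollary}
\begin{proof}
An insensitizing control would give a solution of \eqref{cas}, with the bounded coefficients \eqref{coef}, such that $q(0)=0$. This contradicts Theorem \ref{tlow}, and proves (i). Part (ii) follows from (i) and Theorem \ref{tsemi} by comparing the weights.
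\end{proof}

\begin{remark}
The proof of Theorem \ref{tlow} uses the equations and the initial conditions only inside $B_R$. Hence Corollary \ref{cor}(i) also holds for the clamped conditions $y=\partial_\nu y=0$, and for every nominal initial datum in $L^2(D)$ which vanishes on $B_R$.

Some geometric assumption is needed for a lower bound. Suppose that $\overline{\cO}\subset\omega$ and $f\in L^2(Q)$. Let $\bar y$ be the uncontrolled solution, and let $\zeta\in C_c^\infty(\omega)$ equal $1$ on $\cO$. Then $(1-\zeta)\bar y$ is a controlled solution which vanishes on $\cO$, so $q=0$ and no weight is required.
\end{remark}

\begin{remark}\label{rF}
The condition $F(0)=0$, which is not stated in \cite[Theorem 4.1]{YL}, cannot be dropped. Let $a=0$, $F\equiv1$ and $f=0$, and suppose that a ball $B\subset\subset D\setminus\overline\omega$ meets both $\cO$ and $D\setminus\overline{\cO}$. We show that no control gives $q(0)=0$.

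The function $y-t$, extended by zero to $t<0$, solves $u_t+\Delta^2u=0$ for $x\in D\setminus\overline\omega$. By hypoellipticity it is smooth there, so it is $O(t^j)$ on $B$ for every $j$. Let $\zeta$ be smooth, compactly supported in $(D\setminus\overline\omega)\times[0,T)$, and equal to $1$ on $B\times[0,T/2]$. If $q(0)=0$, Duhamel's formula in $\R^n$ gives
\[
\int_0^Te^{-t\Delta^2}G(t)\,dt=0,\qquad G=(-\partial_t+\Delta^2)(\zeta q)\in L^2(0,T;H^{-1}(\R^n)).
\]
Write $G=t\chi_U+(y-t)\chi_U+G_1$, where $U=(\cO\cap B)\times(0,T/2)$ and $G_1=0$ on $B\times(0,T/2)$. The contribution of the second term is smooth, because $\|e^{-t\Delta^2}\|_{L^2\to H^j}\le Ct^{-j/4}$. That of $G_1$ is smooth in $B$, because $K$, extended by zero to $t\le0$, is smooth away from $(0,0)$. Therefore
\[
u=\int_0^{T/2}te^{-t\Delta^2}\chi_{\cO\cap B}\,dt
\]
is smooth in $B$. But $\Delta^4u=\chi_{\cO\cap B}-(1+\frac T2\Delta^2)e^{-T\Delta^2/2}\chi_{\cO\cap B}$. Thus $\chi_{\cO}$ agrees almost everywhere in $B$ with a smooth function, which is impossible.
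\end{remark}

\end{document}
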